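\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Exc}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fq}{\mathbb{F}_q}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bx}{\mathbf{x}}
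\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\MI}{I}

\title{\bfseries On the sample complexity of $m$-wise learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract~} In $m$-wise learning a label is predicted for a tuple of $m$ objects, and the training data are $n$ independent objects together with the labels of all their $m$-tuples. Learnability of a binary class is known to be governed by the VC dimension $d$ of its sections, which arise by fixing all arguments but one. The known sample size for excess risk $\eps$ is $O(m^2d/\eps^2)$, attained by empirical risk minimization. We show that the correct dependence on $m$ is linear up to a logarithm: $O(md\log m/\eps^2)$ objects suffice and $\Omega(md/\eps^2)$ are necessary. For proper learners, in contrast, the sample complexity is $\Theta(m^2d/\eps^2)$ for all $m,d\ge2$. We also determine the realizable sample complexity up to a logarithm, and we give upper bounds with the same dependence on $m$ for arbitrary bounded losses and for convex Lipschitz losses.

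\section{Introduction}

\citet{CLV2008} formulated ranking as the minimization of a U-statistic over a class of prediction functions with two arguments. Losses with $m$ arguments lead in the same way to U-statistics of order $m$, see \citet{CCB2016}. Examples are the comparison of triplets in metric learning, the prediction of hyperedges, and the ordering of a list of $m$ documents. A sample of $n$ objects then provides about $n^m$ labelled tuples, which are strongly dependent. The present paper asks how many objects are needed.

The classical answer rests on the representation of a U-statistic as an average of sums over $\lfloor n/m\rfloor$ independent tuples \citep{hoeffding1963}. For a binary class of VC dimension $V$ it gives excess risk $\eps$ from $O(mV/\eps^2)$ objects, see \citet{CLV2008} and \citet{CCB2016}. This bound is linear in $m$. However, $V$ is often exponential in $m$, and it is infinite for many learnable classes.

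The parameter that characterizes learnability is the largest VC dimension $d$ of the classes obtained by fixing all arguments but one. \citet{LM2019} introduced it as the graph VC dimension and proved uniform convergence from $O(m^2d/\eps^2)$ objects. Their lower bound concerns a testing problem and deteriorates as $m$ grows. \citet{CM2024} developed a general theory of high-arity PAC learning, in which finiteness of this dimension is equivalent to uniform convergence and to agnostic learnability, and learning is carried out by empirical risk minimization. The same parameter appears as the linear VC dimension in the uniform laws of \citet{HMS2026}. These results leave the sample complexity undetermined. In particular, they do not say whether the factor $m$ of the first bound can be combined with the dimension $d$ of the second.

We show that it can, up to a factor $\log m$, and that this is optimal. We also show that no learner which outputs a member of the class achieves this: for such learners the order $m^2d/\eps^2$ is exact. Empirical risk minimization, which is minimax optimal up to a constant in ordinary agnostic classification, thus loses a factor of order $m$. To our knowledge, neither a bound below $m^2$ in terms of $d$ nor a lower bound of order $m^2$ was known.

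The difference has a simple explanation. In the proof of uniform convergence the $m$ arguments are replaced one at a time, and each replacement costs $\sqrt{d/n}$. Our lower bound exhibits a class for which these errors do add up. Our learner does not estimate risks. After an application of the minimax theorem, it is enough to follow a posterior distribution while the labels involving the $m$ test objects are revealed, one object at a time. The resulting increments are orthogonal, so it is their squares that add up.

Several ingredients are borrowed. The passage from a finite leave-out game to a learner is due to \citet{HLW1994}, and bounds on Bayesian prediction errors through cumulative information gain go back to \citet{HKS1994}. The comparison of regret and information is that of \citet{RVR2016}. For minimax duality as a route to worst-case bounds we refer to \citet{AABR2009} and \citet{BDKP2015}. What is new is a way of revealing the data under which the contribution of each argument involves only a single section, and the class used for the lower bounds.

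Section~\ref{sec:pre} describes the model, Section~\ref{sec:main} contains the results, and Section~\ref{sec:disc} lists what remains open. Known tools are collected in Appendix~\ref{app:tools}, and all proofs are in Appendix~\ref{app:proofs}.

\section{Mathematical prerequisites}\label{sec:pre}

Throughout, $m\ge2$, $[N]:=\{1,\dots,N\}$, logarithms are natural, and $c,C$ denote positive absolute constants.

An object is a pair $Z=(X,Y)\in\X\times\Y$ with unknown distribution $\P$. A tuple of objects has the label $h(Z_1,\dots,Z_m)$, where $h:(\X\times\Y)^m\to\Lambda$ is an unknown function. In pairwise ranking, for instance, $h$ is the sign of $Y_1-Y_2$. Let $\F$ be a non-empty class of prediction functions $f:\X^m\to\T$ and let $L:\Lambda\times\T\to\R$ be a loss function.

\begin{assumption}
The sets $\X$, $\Y$ and $\Lambda$ are countable, and one of the following holds.
\begin{enumerate}
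\item[(B)] The functions in $\F$ take values in a finite set $\T_0$ and $L$ takes values in $[0,1]$. The set $\T$ is the simplex of distributions on $\T_0$, to which $L$ is extended linearly.
\item[(C)] $\T$ is a compact interval, and each $L(\lambda,\cdot)$ is the restriction of a convex function on $\R$ with Lipschitz constant at most $|L|_1$.
\end{enumerate}
\end{assumption}

Countability serves only to avoid questions of measurability, and no bound depends on the sizes of these three sets. A class with values in $\{-1,1\}$ is called \textbf{binary}. For such classes we always take $\Lambda=\{-1,1\}$, $\T=[-1,1]$ and $L(\lambda,t)=(1-\lambda t)/2$. This is the error probability of a random sign with mean $t$, and both (B) and (C) are satisfied.

\begin{definition}
Fix $t_0\in\T$. The \textbf{excess risk} of $g:\X^m\to\T$ is $\Exc(g):=\Risk(g)-\inf_{f\in\F}\Risk(f)$, where
\[
\Risk(g):=\int\Bigl[L\bigl(h(z_1,\dots,z_m),g(x_1,\dots,x_m)\bigr)-L\bigl(h(z_1,\dots,z_m),t_0\bigr)\Bigr]\,d\P^m(z_1,\dots,z_m).
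\]
Let $Z_1,\dots,Z_n$ be independent with distribution $\P$. A \textbf{learner} receives $X_1,\dots,X_n$ and the labels $h(Z_{i_1},\dots,Z_{i_m})$ for all distinct $i_1,\dots,i_m\in[n]$. It returns a possibly random function $\hat f:\X^m\to\T$, and it is called \textbf{proper} if always $\hat f\in\F$. The problem is \textbf{realizable} if $h(z_1,\dots,z_m)\equiv f(x_1,\dots,x_m)$ for some $f\in\F$.

The infimum over all learners of $\sup_{\Y,\P,h}\E\,\Exc(\hat f)$ is denoted by $\Exc_n(\F)$. We write $\Exc^{\rm prop}_n(\F)$ if only proper learners are admitted, and $\Exc^{\rm real}_n(\F)$ if only realizable problems are admitted.
\end{definition}

Subtracting the loss at $t_0$ makes the integrand bounded, so that no moment condition on the labels is required. For such shifted losses see \citet{CVS2009} and, for prediction functions with two arguments, \citet{GC2020}.

\begin{definition}
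A \textbf{section class} of $\F$ is a class of functions on $\X$ of the form
\[
\bigl\{x\mapsto f(x_1,\dots,x_{j-1},x,x_{j+1},\dots,x_m):f\in\F\bigr\},
\]
where $j\in[m]$ and the points $x_k$, $k\ne j$, are fixed.
\begin{enumerate}
\item[(i)] $\Pi(k)$ is the largest number of restrictions of a section class to at most $k$ points.
\item[(ii)] The \textbf{sectional dimension} of a binary class is the supremum of the VC dimensions of its section classes.
\item[(iii)] $\F$ has \textbf{Hilbert sections of norm $B$} if, for every section class, there is a map $\Phi$ from $\X$ into the unit ball of a Hilbert space such that all its members have the form $\langle w,\Phi(\cdot)\rangle$ with $\|w\|\le B$.
\end{enumerate}
\end{definition}

\begin{example}
The monotone functions $\mathbb{Q}^m\to\{-1,1\}$ have sectional dimension $1$ and infinite VC dimension. The signs of $m$-linear forms on $\mathbb{Q}^D$ have sectional dimension $D$ and VC dimension $D^m$. If $\Phi$ maps $\X$ into the unit ball of a Hilbert space, then the functions $A(\Phi(x_1),\dots,\Phi(x_m))$, where $A$ is an $m$-linear form of operator norm at most $B$, have Hilbert sections of norm $B$. No bound on the Hilbert--Schmidt norm of $A$ is needed here.
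\end{example}

The following benchmark is essentially due to \citet{LM2019}. We include the short proof for the present model.

\begin{proposition}\label{prop:erm}
If $\F$ is binary with sectional dimension at most $d$, where $d\ge1$, then empirical risk minimization over $\F$ satisfies $\E\,\Exc(\hat f)\le Cm\sqrt{d/n}$.
\end{proposition}

\section{Main Results}\label{sec:main}

We begin with a bound for arbitrary bounded losses. It covers, for example, prediction functions that return a permutation of their arguments.

\begin{theorem}[Bounded losses]\label{thm:bounded}
Assume {\rm(B)}.
\begin{enumerate}
\item[(i)] We have $\displaystyle\Exc_n(\F)\le\sqrt{\frac{m\log\Pi(n+1)}{2(n+1)}}$.
\item[(ii)] If $\Lambda=\T_0$ and $L$ is the zero-one loss, then $\displaystyle\Exc_n^{\rm real}(\F)\le\frac{m\log\Pi(n+1)}{n+1}$.
\end{enumerate}
\end{theorem}

For real-valued predictions we obtain a bound that involves no dimension and no logarithm.

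\begin{theorem}[Convex Lipschitz losses]\label{thm:hilbert}
Assume {\rm(C)}. If $\F$ has Hilbert sections of norm $B$, then
\[
\Exc_n(\F)\le|L|_1\,B\,\sqrt{\frac{m}{n+1}}.
\]
\end{theorem}

For binary classes, Theorem~\ref{thm:bounded}(i) and Sauer's lemma leave a factor $\log(n/d)$. The next result replaces it by $\log m$.

\begin{theorem}[Binary classes]\label{thm:vc}
If $\F$ is binary with sectional dimension at most $d$, where $d\ge1$, then
\[
\Exc_n(\F)\le12\sqrt{\frac{md\log(30m)}{n+1}}.
\]
\end{theorem}

All our lower bounds are attained by one class, which does not depend on $n$.

\begin{theorem}[Lower bounds]\label{thm:lower}
For all $m,d\ge2$ there are a finite set $\X$ and a binary class $\F$ of symmetric functions on $\X^m$ with sectional dimension at most $d$ such that, for all $n\ge1$,
\begin{enumerate}
\item[(i)] $c\min\{1,\sqrt{md/n}\}\le\Exc_n(\F)\le\sqrt{md/n}$,
\item[(ii)] $\Exc^{\rm real}_n(\F)\ge c\min\{1,md/n\}$,
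\item[(iii)] $\Exc^{\rm prop}_n(\F)\ge c\min\{1,m\sqrt{d/n}\}$.
\end{enumerate}
The lower bounds in {\rm(i)} and {\rm(iii)} remain valid if the learner knows $h$ and observes $Y_1,\dots,Y_n$.
\end{theorem}

\begin{corollary}[Sample complexity]\label{cor:sample}
Let $n^{\rm agn}$, $n^{\rm real}$ and $n^{\rm prop}$ be the smallest sample sizes for which $\Exc_n(\F)$, $\Exc_n^{\rm real}(\F)$ and $\Exc_n^{\rm prop}(\F)$, respectively, are at most $\eps$ for all binary classes of sectional dimension at most $d$. There is an absolute constant $\eps_0>0$ such that, for all $m,d\ge2$ and $0<\eps\le\eps_0$,
\begin{align*}
c\,\frac{md}{\eps^2}&\le n^{\rm agn}\le C\,\frac{md\log m}{\eps^2},\\
c\,\frac{md}{\eps}&\le n^{\rm real}\le C\,\frac{md\log(m/\eps)}{\eps},\\
c\,\frac{m^2d}{\eps^2}&\le n^{\rm prop}\le C\,\frac{m^2d}{\eps^2}.
\end{align*}
\end{corollary}

\begin{remark}
The class in Theorem~\ref{thm:lower} is closed under majority votes, so part (iii) also applies to voting methods such as bagging. Moreover, minimizing any estimate of the risks $(\Risk(f))_{f\in\F}$ gives a proper learner. Hence estimating these risks uniformly up to $\eps$ requires $\Omega(m^2d/\eps^2)$ objects, whichever estimator is used. On this class, learning is cheaper than uniform estimation by a factor of order exactly $m$.
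\end{remark}

\begin{remark}
The proofs of Theorems~\ref{thm:bounded}--\ref{thm:vc} use only that the joint law of the inputs and labels of $n+m$ objects is invariant under permutations of the objects. They therefore also cover labels with additional exchangeable noise, as in \citet{CM2024}.
\end{remark}

\section{Discussion}\label{sec:disc}

We determined the worst-case sample complexity of binary $m$-wise learning in terms of $m$, $d$ and $\eps$. Up to logarithms, $n$ objects are worth $n/m$ independent examples for a class that is only as complex as one section. In the agnostic case, a proper learner can extract only the equivalent of $n/m^2$ examples.

The result for proper learners is sharp up to constants. For general learners a gap of $\log m$ remains in the agnostic case and one of $\log(m/\eps)$ in the realizable case, and we do not know whether these factors are necessary. Our guarantees hold in expectation, and we have not studied the optimal dependence on a confidence level.

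Our learners are defined as optimal strategies of a game and are not computationally efficient. It would be useful to have an explicit method that attains Theorem~\ref{thm:hilbert} for multilinear forms. Another open question is whether proper learners also lose a factor $m$ in the realizable case.

\appendix
\section{Appendix}

\subsection{Known theorems}\label{app:tools}

Besides the following three results we use the Azuma--Hoeffding bound on exponential moments, Pinsker's inequality, and the chain rule for the mutual information $\MI$. Shannon entropy is denoted by $\Ent$.

\begin{theorem}[\citealp{fan1953}]\label{thm:fan}
Let $K$ be a compact convex subset of a Hausdorff topological vector space and let $Q$ be a convex set. If $G:K\times Q\to\R$ is convex and continuous in the first argument and affine in the second, then $\min_K\sup_QG=\sup_Q\min_KG$.
\end{theorem}

\begin{theorem}\label{thm:vcfacts}
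Let $\mathcal{C}$ be a class of $\{-1,1\}$-valued functions on a countable set with VC dimension at most $d$, where $d\ge1$.
\begin{enumerate}
\item[(i)] {\rm\citep{sauer1972}} On $k\ge d$ points, $\mathcal{C}$ has at most $(ek/d)^d$ restrictions.
\item[(ii)] {\rm\citep{haussler1995}} Let $\mu$ be a distribution and $p\in(0,1]$. A subset of $\mathcal{C}$ whose members pairwise differ with $\mu$-probability at least $p$ has at most $e(d+1)(2e/p)^d\le(30/p)^d$ elements.
\item[(iii)] {\rm\citep[Chapters~3 and~4]{DL2001}} The empirical measure $\mu_k$ of $k$ independent draws from $\mu$ satisfies $\E\sup_{\phi\in\mathcal{C}}|\int\phi\,d(\mu_k-\mu)|\le C\sqrt{d/k}$.
\end{enumerate}
\end{theorem}

The next statement follows from the orthogonality of the Hoeffding decomposition, see \citet[Section~1.6]{lee1990}.

\begin{theorem}\label{thm:hoeffding}
Let $\xi_1,\dots,\xi_M$, $M\ge m$, be independent and identically distributed. Let $w$ be a bounded symmetric function of $m$ arguments with mean zero, and put $w_k:=\E[w(\xi_1,\dots,\xi_m)\mid\xi_1,\dots,\xi_k]$. The U-statistic with kernel $w$ equals $\frac mM\sum_{i=1}^Mw_1(\xi_i)+R$, where
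\[
\E R^2\le\sum_{k=2}^m\binom mk^2\binom Mk^{-1}\E w_k^2 .
\]
\end{theorem}

\subsection{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:erm}]
We may assume $n\ge2m$, since otherwise $m\sqrt{d/n}\ge1$. Regard $hf$ as a function on $(\X\times\Y)^m$. Multiplication by a fixed sign function preserves the VC dimension, so $\{hf:f\in\F\}$ has sectional dimension at most $d$.

For $0\le k\le m$, obtain $U_k(f)$ from $hf$ by averaging the first $k$ arguments over all tuples of sample points with distinct indices and integrating the other arguments with respect to $\P$. Then $U_k(f)-U_{k-1}(f)$ is an average, over $i_1,\dots,i_{k-1}$ and $z_{k+1},\dots,z_m$, of the deviation between the empirical mean of a section on the other $n-k+1$ sample points and its expectation. Conditioning on $Z_{i_1},\dots,Z_{i_{k-1}}$ and using Theorem~\ref{thm:vcfacts}(iii) gives
\[
\E\sup_{f\in\F}|U_k(f)-U_{k-1}(f)|\le C\sqrt{2d/n}.
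\]
The excess risk of an empirical risk minimizer is at most $\sup_f|U_m(f)-U_0(f)|$, and summation over $k$ proves the assertion.
\end{proof}

The upper bounds are derived from the following game. Put $N:=n+m$ and let $\I$ be the set of $m$-tuples of distinct elements of $[N]$. Where convenient, a tuple is identified with the set of its entries. Fix $x=(x_1,\dots,x_N)\in\X^N$ and write $x_\bi:=(x_{i_1},\dots,x_{i_m})$. For an array of labels $\ell\in\Lambda^\I$ and $S\subset[N]$, let $\ell|_S$ be the collection of those $\ell_\bi$ with $\bi\subset S$.

A \textbf{rule} $r$ assigns a prediction in $\T$ to each pair $(\bi,\ell|_{[N]\setminus\bi})$. Its \textbf{regret} against $(\ell,f)\in\Lambda^\I\times\F$ is
\[
G_x(r;\ell,f):=\frac1{|\I|}\sum_{\bi\in\I}\Bigl[L\bigl(\ell_\bi,r(\bi,\ell|_{[N]\setminus\bi})\bigr)-L\bigl(\ell_\bi,f(x_\bi)\bigr)\Bigr].
\]
A \textbf{prior} is a finitely supported distribution of $(\ell,f)$. It is called realizable if almost surely $\ell_\bi=f(x_\bi)$ for all $\bi$.

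\begin{lemma}\label{lem:game}
Suppose that, for every $x$ and every prior, some rule has expected regret at most $b$. Then $\Exc_n(\F)\le b$. If the assumption holds for all realizable priors, then $\Exc_n^{\rm real}(\F)\le b$.
\end{lemma}

\begin{proof}
The rules form a product of copies of $\T$, which is compact and convex. For a fixed prior, the expected regret is a convex continuous function of finitely many coordinates of $r$, and it is affine in the prior. By Theorem~\ref{thm:fan} there is a rule $r_x$ with $G_x(r_x;\ell,f)\le b$ for all $(\ell,f)$.

To predict at a test tuple, the learner assigns the indices $1,\dots,N$ to the $n$ training objects and the $m$ test objects by a uniformly random permutation. It then knows the permuted input sequence $X$, the position $\bi$ of the test tuple and $\ell|_{[N]\setminus\bi}$, and it applies $r_X$. By exchangeability, the permuted pair $(X,\ell)$ is independent of the permutation. Hence $\bi$ is uniform on $\I$ and independent of $(X,\ell)$. For each $f\in\F$, the expected difference between the losses of the learner and of $f$ is therefore $\E\,G_X(r_X;\ell,f)\le b$. By Jensen's inequality the learner may also average its prediction over all permutations.

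In the realizable case we restrict the game to realizable pairs $(\ell,f)$ and take for $f$ the function that generates the labels.
\end{proof}

From now on $x$ and a prior are fixed, and $\E$, $\MI$ and $\Ent$ refer to the prior. Choose $\bi$ uniformly from $\I$, a size uniformly from $\{0,\dots,n\}$, and a set $S\subset[N]\setminus\bi$ uniformly among the sets of this size. The average over this choice is denoted by $\Av$. Our rules compute a prediction from $(\bi,\ell|_S)$ and average it over $S$ given $\bi$. By convexity, their expected regret is at most $\Av$ of the expected loss difference for fixed $(\bi,S)$.

We reveal the test objects one at a time by putting
\[
S_0:=S,\qquad S_j:=S\cup\{i_1,\dots,i_j\},\quad j\in[m].
\]
Note that $\ell|_{S_m}$ contains $\ell_\bi$. The next lemma identifies the $j$-th step with a random step of a long chain along which only the $j$-th argument varies.

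\begin{lemma}\label{lem:chain}
Fix $j\in[m]$ and condition on $\bi_{-j}:=(i_k)_{k\ne j}$. Let $\pi_1,\dots,\pi_{n+1}$ be a uniformly random ordering of $[N]\setminus\bi_{-j}$, let $s$ be independent and uniform on $[n+1]$, and put
\[
K_t:=\{i_1,\dots,i_{j-1}\}\cup\{\pi_1,\dots,\pi_t\},\qquad0\le t\le n+1.
\]
Then $(i_j,S)$ has the same distribution as $(\pi_s,\{\pi_1,\dots,\pi_{s-1}\})$. Under this identification $S_{j-1}=K_{s-1}$ and $S_j=K_s$.
\end{lemma}

\begin{proof}
Both procedures give the probability $(n+1)^{-2}\binom nk^{-1}$ to each pair consisting of an element of $[N]\setminus\bi_{-j}$ and a set of $k$ of the other $n$ elements. The last statement follows from the definitions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
For fixed $(\bi,S)$ put $J(\bi,S):=\MI\bigl(f(x_\bi);\ell_\bi\bigm|\ell|_S\bigr)$. As $\ell_\bi$ is part of $\ell|_{S_m}$, the chain rule gives
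\[
J(\bi,S)\le\sum_{j=1}^m\MI\bigl(f(x_\bi);\ell|_{S_j}\bigm|\ell|_{S_{j-1}}\bigr).
\]
We average the $j$-th term by means of Lemma~\ref{lem:chain}. Fix $\bi_{-j}$ and $\pi$, and let $V$ be the vector of the $n+1$ values $f(x_\bi)$ obtained as $i_j$ runs through $[N]\setminus\bi_{-j}$. It takes at most $\Pi(n+1)$ values and determines $f(x_\bi)$ for every $s$. The average of the $j$-th term over $s$ is thus at most
\[
\frac1{n+1}\sum_{s=1}^{n+1}\MI\bigl(V;\ell|_{K_s}\bigm|\ell|_{K_{s-1}}\bigr)\le\frac{\Ent(V)}{n+1}\le\frac{\log\Pi(n+1)}{n+1},
\]
again by the chain rule. Consequently,
\begin{equation}\label{eq:info}
\Av J\le\frac{m\log\Pi(n+1)}{n+1}.
\end{equation}

(i) Predict the conditional distribution of $f(x_\bi)$ given $\ell|_S$. Conditionally on $\ell|_S$, the expected loss of $f$ is the integral of $L$ with respect to the joint law of $(\ell_\bi,f(x_\bi))$. The expected loss of our prediction is the integral of $L$ with respect to the product of the two marginals. Since $0\le L\le1$, the inequalities of Pinsker and Jensen bound the expected difference by $\sqrt{J(\bi,S)/2}$. The assertion follows from Jensen's inequality, \eqref{eq:info} and Lemma~\ref{lem:game}.

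(ii) For a realizable prior we have $J(\bi,S)=\Ent(\ell_\bi\mid\ell|_S)$. Predict the most probable value of $\ell_\bi$ given $\ell|_S$. A distribution with entropy $\eta$ has an atom of mass at least $e^{-\eta}\ge1-\eta$, so the error probability is at most $J(\bi,S)$. Now apply \eqref{eq:info} and Lemma~\ref{lem:game}.
\end{proof}

For convex losses, orthogonality of martingale differences replaces the chain rule. We linearize the loss by a bounded subgradient that is fixed at a minimizer, a device also used in the representer theorems of \citet{CVS2009} and \citet{GC2020}.

\begin{lemma}\label{lem:mart}
Assume {\rm(C)}. Let $A,A'\ge0$ be such that
\begin{equation}\label{eq:mart}
\E\sup_{\phi\in\mathcal{C}}\sum_{s=1}^{n+1}\Delta_s\phi(\tilde x_s)\le A\Bigl(\sum_{s=1}^{n+1}\E\Delta_s^2\Bigr)^{1/2}+A'
\end{equation}
for every section class $\mathcal{C}$, all fixed points $\tilde x_1,\dots,\tilde x_{n+1}\in\X$, and every martingale difference sequence with $|\Delta_s|\le2$. Then
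\[
\Exc_n(\F)\le|L|_1\Bigl(A\sqrt{\frac m{n+1}}+\frac{mA'}{n+1}\Bigr).
\]
\end{lemma}

\begin{proof}
By scaling we may assume $|L|_1=1$. Fix $(\bi,S)$ and predict a minimizer $\hat t\in\T$ of $t\mapsto\E[L(\ell_\bi,t)\mid\ell|_S]$. This function is a finite convex combination of convex functions on $\R$. By the sum rule for subdifferentials there is a subgradient $g\in\partial L(\ell_\bi,\cdot)(\hat t)$, depending only on $(\ell|_S,\ell_\bi)$, such that $\bar g:=\E[g\mid\ell|_S]$ satisfies $\bar g\cdot(\hat t-t)\le0$ for all $t\in\T$. We have $|g|\le1$ and
\[
L(\ell_\bi,\hat t)-L(\ell_\bi,f(x_\bi))\le g\cdot(\hat t-f(x_\bi))=\bar g\cdot(\hat t-f(x_\bi))+(g-\bar g)\,\hat t+(\bar g-g)\,f(x_\bi).
\]
The first term on the right is non-positive and the second has mean zero. Put
\[
D_j:=\E\bigl[g\bigm|\ell|_{S_{j-1}}\bigr]-\E\bigl[g\bigm|\ell|_{S_j}\bigr],\qquad j\in[m].
\]
Since $g$ is a function of $\ell|_{S_m}$, these orthogonal variables sum to $\bar g-g$. Hence the numbers $v_j:=\Av\E D_j^2$ satisfy $\sum_jv_j\le1$, and the expected regret is at most $\sum_j\Av\E[D_jf(x_\bi)]$.

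Fix $j$, $\bi_{-j}$ and $\pi$ as in Lemma~\ref{lem:chain}. Let $\Delta_s$ be the variable $D_j$ that belongs to $i_j=\pi_s$ and $S=\{\pi_1,\dots,\pi_{s-1}\}$. The subgradient $g$ changes with $s$, but each $\Delta_s$ is a function of $\ell|_{K_s}$ with conditional mean zero given $\ell|_{K_{s-1}}$. Thus $(\Delta_s)$ is a martingale difference sequence bounded by $2$. The corresponding value $f(x_\bi)$ equals $\phi(x_{\pi_s})$, where $\phi$ is the section of $f$ determined by $\bi_{-j}$. It lies in a fixed section class and does not depend on $s$. Applying \eqref{eq:mart}, averaging over $\bi_{-j}$ and $\pi$, and using Jensen's inequality, we obtain
\[
\Av\E[D_jf(x_\bi)]\le\frac{A\sqrt{(n+1)v_j}+A'}{n+1}.
\]
Finally $\sum_j\sqrt{v_j}\le\sqrt m$, and Lemma~\ref{lem:game} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
The left-hand side of \eqref{eq:mart} is at most $B\,\E\|\sum_s\Delta_s\Phi(\tilde x_s)\|$. The $\Delta_s$ are orthogonal and $\|\Phi\|\le1$, so \eqref{eq:mart} holds with $A=B$ and $A'=0$.
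\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
We verify \eqref{eq:mart}. Identify $\mathcal{C}$ with its set of value vectors in $\{-1,1\}^{n+1}$, equipped with the normalized Hamming distance. Put $\Gamma:=d\log(30m)$ and $p_k:=4^{-k}/m$ for $k\ge0$, and let $\mathcal{C}_k$ be a maximal $p_k$-separated subset of $\mathcal{C}$. Theorem~\ref{thm:vcfacts}(ii) gives $\log|\mathcal{C}_k|\le(k+1)\Gamma$, and $\mathcal{C}_k=\mathcal{C}$ for large $k$.

Let $W$ be the sum of the conditional variances of the $\Delta_s$ and put $v:=\E W=\sum_s\E\Delta_s^2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\E\exp(\beta\sum_s\Delta_s\phi_s-\beta^2W)\le1$ for all $\phi\in\mathcal{C}$ and $0<\beta\le1/2$. Summing over $\mathcal{C}_0$, applying Jensen's inequality and choosing $1/\beta=2+\sqrt{v/\Gamma}$ yields
\[
\E\max_{\phi\in\mathcal{C}_0}\sum_s\Delta_s\phi_s\le\frac\Gamma\beta+\beta v\le2\sqrt{\Gamma v}+2\Gamma .
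\]

Assign to each $\phi\in\mathcal{C}_{k+1}$ an element $\phi'\in\mathcal{C}_k$ at distance at most $p_k$. The sum $\sum_s\Delta_s(\phi_s-\phi'_s)$ has at most $p_k(n+1)$ non-zero terms, each bounded by $4$. By the Azuma--Hoeffding bound it is sub-Gaussian with variance proxy $16p_k(n+1)$. The expected maximum of these sums over $\mathcal{C}_{k+1}$ is therefore at most $\sqrt{32p_k(n+1)(k+2)\Gamma}$. As $\sqrt{32}\sum_{k\ge0}2^{-k}\sqrt{k+2}\le20$, chaining shows that \eqref{eq:mart} holds with
\[
A=2\sqrt\Gamma,\qquad A'=2\Gamma+20\sqrt{(n+1)\Gamma/m}.
\]
Put $\theta:=\sqrt{m\Gamma/(n+1)}$. Lemma~\ref{lem:mart} with $|L|_1=1/2$ gives $\Exc_n(\F)\le11\theta+\theta^2$. This proves the assertion for $\theta\le1$, and for $\theta>1$ it is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $q$ be the power of two with $q\le d<2q$, let $\Fq$ be the field with $q$ elements, and put $\X:=\Fq^m\times\Fq$. We regard $(u,v)\in\X$ as the linear equation $a\cdot u=v$ in the unknown $a\in\Fq^m$, and write
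\[
H_a:=\{(u,v)\in\X:a\cdot u=v\}.
\]
A tuple $\bx=((u_j,v_j))_{j\in[m]}$ is called regular if $u_1,\dots,u_m$ are linearly independent. Its equations then have a unique solution $a(\bx)$. Let $E_a$ be the set of regular tuples with $a(\bx)=a$. Independent uniform vectors $u_j$ give a regular tuple with probability at least $\prod_{k\ge1}(1-2^{-k})>1/4$.

Let $e_1$ be the first unit vector. The map $a\mapsto a^*:=a+e_1$ is an involution without fixed points. Let $\Sigma$ be the set of all $\sigma:\Fq^m\to\{-1,1\}$ with $\sigma(a^*)=\sigma(a)$ for all $a$, and define
\[
\F:=\{f_\sigma:\sigma\in\Sigma\},\qquad
f_\sigma(\bx):=\begin{cases}\sigma(a(\bx))&\text{if $\bx$ is regular},\\1&\text{otherwise}.\end{cases}
\]
These functions are symmetric. Fix $m-1$ arguments. If their vectors $u_j$ are dependent, all sections equal $1$. Otherwise their equations have exactly $q$ solutions, and the section of $f_\sigma$ is determined by the values of $\sigma$ at these solutions. Every section class thus has at most $2^q$ elements, and the sectional dimension is at most $q\le d$.

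\medskip
(i) The members of a section class are constant on the cells of one partition of $\X$ into at most $q+1$ sets. Taking the indicators of the cells as features, we see that $\F$ has Hilbert sections of norm $\sqrt{q+1}$. Theorem~\ref{thm:hilbert} with $|L|_1=1/2$ gives the upper bound.

For the lower bound put $\delta:=\frac14\min\{\sqrt{q/n},1/\sqrt m\}$ and draw $\sigma$ uniformly from $\Sigma$. Let $X$ be uniform on $\X$. Given $X$, let $Y=(Y(a))_{a\in\Fq^m}$ have independent coordinates, where $Y(a)=0$ if $X\notin H_a$, and $Y(a)$ is a random sign with mean $\delta\sigma(a)$ if $X\in H_a$. Let $2k+1$ be the largest odd number not exceeding $m$. The label of a tuple with inputs in $E_a$ is the majority of $Y_1(a),\dots,Y_{2k+1}(a)$, and all other tuples have label $1$. This function $h$ does not depend on $\sigma$.

Given inputs in $E_a$, the label has mean $\beta(\delta)\sigma(a)$, where $\beta(0)=0$ and
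\[
\beta'(t)=(2k+1)\binom{2k}k4^{-k}(1-t^2)^k\ge c\sqrt m\qquad\text{for }0\le t\le\delta.
\]
Hence $\beta(\delta)\ge c\sqrt m\,\delta$. The function $f_\sigma$ is a Bayes classifier, and the excess risk of any predictor is at least $\beta(\delta)$ times the probability that the test tuple $\bx$ is regular and the predicted sign differs from $\sigma(a(\bx))$.

If $\sigma$ is flipped on one pair $\{a,a^*\}$, the Kullback--Leibler divergence between the two laws of $(Z_1,\dots,Z_n)$ is
\[
\frac{2n}q\,\delta\log\frac{1+\delta}{1-\delta}\le\frac{8n\delta^2}q\le\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$, so every guess of $\sigma(a)$ is wrong with probability at least $1/4$. The test inputs are independent of $\sigma$ and of the sample. The expected excess risk is therefore at least $\beta(\delta)/16\ge c\min\{1,\sqrt{md/n}\}$.

\medskip
(ii) Put $\alpha:=\min\{q/(4n),1/m\}$. Let $u$ be uniform on $\Fq^m$. Independently, let $v=0$ with probability $1-\alpha$, and let $v$ be uniform on $\Fq\setminus\{0\}$ otherwise. The labels are given by $f_\sigma$, with $\sigma$ uniform on $\Sigma$.

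Fix $a\notin\{0,e_1\}$. A training tuple in $E_a\cup E_{a^*}$ must contain a point of $H_a\cup H_{a^*}$ with $v\ne0$. Since $a\cdot u$ and $a^*\cdot u$ are uniform on $\Fq$, the sample contains such a point with probability at most $2n\alpha/q\le1/2$. If it does not, then $\sigma(a)$ is a uniform sign given the training data.

The test tuple is regular and has $(v_1,\dots,v_m)\ne0$ with probability at least $\frac14(1-(1-\alpha)^m)\ge\alpha m/8$. Given this event, $a(\bx)$ is uniform on $\Fq^m\setminus\{0\}$, and so differs from $e_1$ with probability at least $2/3$. The expected error is thus at least $\frac{\alpha m}8\cdot\frac23\cdot\frac12\cdot\frac12\ge c\min\{1,md/n\}$.

\medskip
(iii) Let $\Y$ be a single point. Choose a set $\mathcal{A}\subset\Fq^m$ containing exactly one element of each pair $\{a,a^*\}$. Let $h=-1$ on the sets $E_{a^*}$, $a\in\mathcal{A}$, and $h=1$ elsewhere. For every distribution $\P$ on $\X$ we then have
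\begin{equation}\label{eq:excess}
\Exc(f_\sigma)=\frac12\sum_{a\in\mathcal{A}}\bigl(|W_a|-\sigma(a)W_a\bigr),\qquad W_a:=\P^m(E_a)-\P^m(E_{a^*}).
\end{equation}

We choose $\P$ at random. Put $M:=\max\{16n,10^4m^2q\}$ and $\tau:=m^2q/M\le10^{-4}$. Let $\xi_1,\dots,\xi_M$ be independent and uniform on $\X$, and let $\P$ be their empirical measure. The sample can be written as $\xi_{J_1},\dots,\xi_{J_n}$ with independent uniform indices $J_k\in[M]$. Let $\mathcal{S}$ be the $\sigma$-algebra generated by these indices, the sample and the randomness of the learner. A tuple with a repeated entry is not regular. Hence $W_a=\kappa U_a$, where $U_a$ is the U-statistic of $\xi_1,\dots,\xi_M$ with kernel $w:=1_{E_a}-1_{E_{a^*}}$ and $\kappa:=\prod_{k=0}^{m-1}(1-k/M)\ge1/2$. By \eqref{eq:excess}, every proper learner satisfies
\begin{equation}\label{eq:gap}
\E\,\Exc(\hat f)\ge\frac\kappa2\sum_{a\in\mathcal{A}}\Bigl(\E|U_a|-\E\bigl|\E[U_a\mid\mathcal{S}]\bigr|\Bigr).
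\end{equation}

Fix $a\in\mathcal{A}$. All sets $E_b$ have the same probability under the uniform distribution, so $w$ has mean zero and Theorem~\ref{thm:hoeffding} applies. Because $E_a\subset H_a^m$, the conditional probability of $E_a$ given $\xi_1,\dots,\xi_k$ is at most $q^{k-m}\prod_{i\le k}1_{H_a}(\xi_i)$. The same holds for $a^*$, whence $\E w_k^2\le2q^{k-2m}$. Together with $\binom mk^2\binom Mk^{-1}\le m^{2k}/(k!\,M^k)$ this gives
\begin{equation}\label{eq:rest}
\E R^2\le2q^{-2m}\sum_{k\ge2}\frac{\tau^k}{k!}\le2q^{-2m}\tau^2 .
\end{equation}

For the linear term, direct computation gives
\[
w_1=\gamma q^{1-m}\psi,\qquad\psi:=1_{H_a}-1_{H_{a^*}},\qquad\gamma:=\prod_{k=1}^{m-1}(1-q^{-k})>\frac14 .
\]
Here $\gamma$ is the probability that $m-1$ uniform vectors complete a given $u\ne0$ to a basis, and for $u=0$ both sides vanish. The function $\psi$ is non-zero exactly if $e_1\cdot u\ne0$ and $v\in\{a\cdot u,a^*\cdot u\}$. Thus $\psi(\xi_i)$ is symmetric, takes values in $\{-1,0,1\}$, and has variance $\rho:=\frac2q(1-\frac1q)\ge1/q$.

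Put $\Psi:=\sum_{i=1}^M\psi(\xi_i)$. Since $M\rho\ge1$, we have $\E\Psi^4\le M\rho+3(M\rho)^2\le4(M\rho)^2$, and H\"older's inequality yields
\[
\E|\Psi|\ge\frac{(\E\Psi^2)^{3/2}}{(\E\Psi^4)^{1/2}}\ge\frac12\sqrt{M\rho}.
\]
On the other hand, $\E[\Psi\mid\mathcal{S}]$ is the sum of $\psi(\xi_i)$ over the set $\{J_1,\dots,J_n\}$, so that
\[
\E\bigl|\E[\Psi\mid\mathcal{S}]\bigr|\le\sqrt{n\rho}\le\frac14\sqrt{M\rho}.
\]
Combining these two bounds with \eqref{eq:rest} and $\sqrt\tau\le1/100$, we obtain
\[
\E|U_a|-\E\bigl|\E[U_a\mid\mathcal{S}]\bigr|
\ge\frac mM\,\gamma q^{1-m}\,\frac{\sqrt{M\rho}}4-2\,\E|R|
\ge q^{-m}\Bigl(\frac{\sqrt\tau}{16}-3\tau\Bigr)\ge\frac{q^{-m}\sqrt\tau}{32}.
\]
As $|\mathcal{A}|=q^m/2$, inequality \eqref{eq:gap} gives
\[
\E\,\Exc(\hat f)\ge\frac{\sqrt\tau}{256}=\frac1{256}\min\Bigl\{\frac m4\sqrt{\frac qn},\frac1{100}\Bigr\}.
\]
The left-hand side is an average over $\P$, so the same bound holds for some fixed $\P$. Since $q>d/2$, the assertion follows.
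\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
The lower bounds follow from Theorem~\ref{thm:lower} if $\eps_0$ is smaller than the constant $c$ there. The upper bounds on $n^{\rm agn}$ and $n^{\rm prop}$ follow from Theorem~\ref{thm:vc} and Proposition~\ref{prop:erm}. In the realizable case, Theorems~\ref{thm:bounded}(ii) and~\ref{thm:vcfacts}(i) give $\Exc_n^{\rm real}(\F)\le m\log(et)/t$ for $t:=(n+1)/d\ge1$. This is at most $\eps$ once $t\ge C(m/\eps)\log(m/\eps)$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Abernethy et~al.(2009)]{AABR2009}
Abernethy, J., Agarwal, A., Bartlett, P.~L., and Rakhlin, A. (2009). A stochastic view of optimal regret through minimax duality. \emph{Conference on Learning Theory}.

\bibitem[Bubeck et~al.(2015)]{BDKP2015}
Bubeck, S., Dekel, O., Koren, T., and Peres, Y. (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. \emph{Conference on Learning Theory}.

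\bibitem[Christmann et~al.(2009)]{CVS2009}
Christmann, A., Van Messem, A., and Steinwart, I. (2009). On consistency and robustness properties of support vector machines for heavy-tailed distributions. \emph{Statistics and Its Interface}, 2, 311--327.

\bibitem[Cl\'emen\c{c}on et~al.(2016)]{CCB2016}
Cl\'emen\c{c}on, S., Colin, I., and Bellet, A. (2016). Scaling-up empirical risk minimization: optimization of incomplete U-statistics. \emph{Journal of Machine Learning Research}, 17.

\bibitem[Cl\'emen\c{c}on et~al.(2008)]{CLV2008}
Cl\'emen\c{c}on, S., Lugosi, G., and Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. \emph{Annals of Statistics}, 36, 844--874.

\bibitem[Coregliano and Malliaris(2024)]{CM2024}
Coregliano, L.~N. and Malliaris, M. (2024). High-arity PAC learning via exchangeability. arXiv:2402.14294.

\bibitem[Devroye and Lugosi(2001)]{DL2001}
Devroye, L. and Lugosi, G. (2001). \emph{Combinatorial Methods in Density Estimation}. Springer.

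\bibitem[Fan(1953)]{fan1953}
Fan, K. (1953). Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 39, 42--47.

\bibitem[Gensler and Christmann(2020)]{GC2020}
Gensler, P. and Christmann, A. (2020). On the robustness of kernel-based pairwise learning. arXiv preprint.

\bibitem[Haussler(1995)]{haussler1995}
Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A}, 69, 217--232.

\bibitem[Haussler et~al.(1994a)]{HKS1994}
Haussler, D., Kearns, M., and Schapire, R.~E. (1994a). Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. \emph{Machine Learning}, 14, 83--113.

\bibitem[Haussler et~al.(1994b)]{HLW1994}
Haussler, D., Littlestone, N., and Warmuth, M.~K. (1994b). Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115, 248--292.

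\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 13--30.

\bibitem[Holzman et~al.(2026)]{HMS2026}
Holzman, R., Moran, S., and Shlimovich, A. (2026). Uniform laws of large numbers in product spaces. Preprint.

\bibitem[Lee(1990)]{lee1990}
Lee, A.~J. (1990). \emph{U-Statistics: Theory and Practice}. Marcel Dekker.

\bibitem[Livni and Mansour(2019)]{LM2019}
Livni, R. and Mansour, Y. (2019). Graph-based discriminators: sample complexity and expressiveness. \emph{Advances in Neural Information Processing Systems}, 32.

\bibitem[Russo and Van Roy(2016)]{RVR2016}
Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. \emph{Journal of Machine Learning Research}, 17.

\bibitem[Sauer(1972)]{sauer1972}
Sauer, N. (1972). On the density of families of sets. \emph{Journal of Combinatorial Theory, Series A}, 13, 145--147.

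\end{thebibliography}
\end{document}
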